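# Sequential splitting with Bregman distance for equilibrium problems: a counterexample and a short proof of a corrected theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ansari, Raju and Babu state that the weighted averages of a Bregman splitting algorithm converge weakly to a solution of a pseudomonotone equilibrium problem. We show that this is false as stated: an example in $\mathbb R^5$ satisfies all their hypotheses and has divergent averages. We also give a short proof of a corrected theorem. Under their hypotheses, every weak cluster point of the averages is a solution. The averages converge weakly if, in addition, the solution is unique, the Bregman function is quadratic, or the bifunction is paramonotone. No additional hypothesis is needed if the algorithm is modified by occasional restarts.

**Keywords.** Bregman distance; Counterexample; Equilibrium problems; Ergodic convergence; Splitting algorithm.

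## 1. Introduction

Given a nonempty closed convex subset $C$ of a real Hilbert space $\mathscr H$ and a bifunction $f:C\times C\to\mathbb R$, the equilibrium problem asks for $\bar x\in C$ with

$$f(\bar x,y)\ge0,\quad\forall y\in C. \tag{1.1}$$

We write $S$ for its solution set. When $f=f_1+f_2$, a splitting method treats $f_1$ and $f_2$ in separate subproblems.

Hai and Vinh [1] introduced such a method for Hölder continuous components and proved weak convergence of the weighted averages $z^k$ of its iterates. Muu, Duc and Le [2] studied a related Euclidean method, treating the averages with Passty's lemma [3]. Ansari, Raju and Babu [4] replaced the squared norm in the method of [1] by a Bregman distance $d_\psi$, which gives Algorithm 1 below. Their main result [4, Theorem 3.1] is the following.

**Claim.** *Under Assumptions 2.1 and 3.1 below, the sequence $\{z^k\}$ of Algorithm 1 converges weakly to a point of $S$.*

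The Claim cannot be proved at full strength, because it is false. Step 4 of the proof in [4] chooses $\beta\ge2L$, where $\beta$ is the modulus of strong convexity of $\psi$ and $L$ is the Lipschitz constant of $\nabla\psi$. However, $\beta\le L$ whenever $C$ has two points. We prove three results under Assumptions 2.1 and 3.1.

- **Theorem 3.1.** Every weak cluster point of $\{z^k\}$ solves (1.1). The Claim holds if $S$ is a singleton, if $\psi$ is quadratic (in particular if $\beta=L$), or if $f$ is paramonotone.
- **Theorem 3.2.** If Algorithm 1 is occasionally restarted at a Bregman centroid of its recent iterates, then $\{z^k\}$ converges weakly to a solution without any further hypothesis.
- **Theorem 4.1.** Without restarts, the Claim fails for a bilinear monotone bifunction on a ball in $\mathbb R^5$, with $L/\beta$ arbitrarily close to $1$.

The convergence proofs use one descent inequality and a comparison of two cluster points. They avoid the subdifferentials, normal cones, total convexity, Bregman projections onto $S$ and Cauchy sequence argument of [4].

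The tools are known. Lemma 2.2 is the three-point inequality of Chen and Teboulle [5]. Lemma 2.3 is Opial's argument [6]; see [7] for a Bregman version. Its use for averages goes back to Brézis and Browder [8] and Passty [3], and for quadratic $\psi$ our last step is theirs. Inequality (3.3) comes from [1, 4], with a shorter derivation here. Paramonotonicity is used as in [2]. Restarting at an average is a familiar device in Euclidean methods [9], and the centroid we use is the mirror average of [10].

Bolte and Pauwels [11] and Li and Wei [12] constructed divergent mirror descent sequences. Like ours, the example in [12] uses a conserved dual quantity and a slowly varying phase. Those results concern the iterates themselves, and their Bregman functions have unbounded gradients near the boundary of a bounded domain, so they do not apply to the Claim.

Section 2 collects the preliminaries, Section 3 contains the algorithms and convergence proofs, and Section 4 gives the counterexample.

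## 2. Preliminaries

### 2.1. Basic definitions and results

A weak cluster point of a sequence is the weak limit of a subsequence. A bifunction $f$ on $C$ is called

(a) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

(b) *paramonotone* (with respect to $S$) if $x\in C$, $p\in S$ and $f(x,p)=f(p,x)=0$ imply $x\in S$;

(c) *$\tau$-Hölder continuous in the first argument*, where $0<\tau\le1$, if there is $Q>0$ with $|f(x,y)-f(x',y)|\le Q\|x-x'\|^\tau$ for all $x,x',y\in C$. The definition for the second argument is analogous.

**Lemma 2.1.** *Let $a_k,b_k,\varepsilon_k\ge0$ satisfy $a_{k+1}+b_k\le a_k+\varepsilon_k$ and $\sum\varepsilon_k<\infty$. Then $\{a_k\}$ converges and $\sum b_k<\infty$.*

*Proof.* The nonnegative sequence $a_k+\sum_{n\ge k}\varepsilon_n$ decreases by at least $b_k$ at step $k$. ∎

### 2.2. Basics of Bregman distance

The Bregman distance of $\psi$ is

$$d(x,y)=d_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle .$$

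The hypotheses of [4] on $\psi$ are as follows.

**Assumption 2.1.** The function $\psi:\mathscr H\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, and its domain $\mathscr D$ is closed with $C\subset\operatorname{int}\mathscr D$. On $\operatorname{int}\mathscr D$, it is uniformly Fréchet differentiable and $\nabla\psi$ is sequentially weak-to-weak continuous. Moreover:

- (A1) $\psi$ is strongly convex on $C$ with modulus $\beta>0$.
- (A2) The sets $\{y\in\operatorname{int}\mathscr D:d(x,y)\le\alpha\}$ are bounded for $x\in\mathscr D$ and $\alpha\ge0$.
- (A3) $\psi$ is totally convex: it is convex, and $\inf\{d(y,x):y\in\mathscr D,\ \|y-x\|=t\}>0$ for $x\in\operatorname{int}\mathscr D$ and $t>0$.
- (A4) $\nabla\psi$ is $L$-Lipschitz on $\operatorname{int}\mathscr D$.

Our convergence proofs do not use (A2) or (A3). By (A1) and (A4),

$$\tfrac\beta2\|x-y\|^2\le d(x,y)\le\tfrac L2\|x-y\|^2,\quad\forall x,y\in C. \tag{2.1}$$

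For $p,q\in C$, put $h_{p,q}(x)=\langle\nabla\psi(x),p-q\rangle$. Then

$$h_{p,q}(x)=d(q,x)-d(p,x)+\psi(p)-\psi(q). \tag{2.2}$$

**Lemma 2.2.** *Let $g:C\to\mathbb R$ be convex, and let $w$ minimize $\Phi=g+\psi$ on $C$. Then $\Phi(w)+d(y,w)\le\Phi(y)$ for all $y\in C$.*

*Proof.* For $0<t\le1$, minimality of $w$ and convexity of $g$ give

$$0\le t\big(g(y)-g(w)\big)+\psi(w+t(y-w))-\psi(w).$$

Divide by $t$ and let $t\to0$ to get

$$0\le g(y)-g(w)+\langle\nabla\psi(w),y-w\rangle=\Phi(y)-\Phi(w)-d(y,w).\qquad∎$$

**Lemma 2.3.** *Let $\{w^k\}\subset C$ be bounded, with all its weak cluster points in $S$. If $\{h_{p,q}(w^k)\}$ converges for all $p,q\in S$, then $\{w^k\}$ converges weakly to a point of $S$. In particular, this holds if $\{d(p,w^k)\}$ converges for every $p\in S$.*

*Proof.* Let $p$ and $q$ be weak cluster points. Since $h_{p,q}$ is weakly sequentially continuous, both $h_{p,q}(p)$ and $h_{p,q}(q)$ equal $\lim_k h_{p,q}(w^k)$. Hence

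$$0=h_{p,q}(p)-h_{p,q}(q)=d(p,q)+d(q,p)\ge\beta\|p-q\|^2 .$$

So the bounded sequence has exactly one weak cluster point. The last assertion follows from (2.2). ∎

## 3. Iterative Algorithms and their Convergence Analysis

We collect the remaining hypotheses of [4, Theorem 3.1].

**Assumption 3.1.**

- (B1) $f=f_1+f_2$ is pseudomonotone, and each $f(\cdot,y)$ is concave and weakly upper semicontinuous.
- (B2) For $i=1,2$ and $x\in C$, the function $f_i(x,\cdot)$ is convex and lower semicontinuous, and $f_i(x,x)=0$.
- (B3) $S\ne\emptyset$.
- (B4) $f_1$ is $\tau_1$-Hölder continuous in one of its arguments, and $f_2$ is $\tau_2$-Hölder continuous in the first.
- (B5) $\lambda_k\in(0,1)$, $\sum\lambda_k=\infty$ and $\sum\lambda_k^{2/(2-\tau)}<\infty$, where $\tau=\min\{\tau_1,\tau_2\}$.

Write $\Lambda_k=\sum_{n=1}^k\lambda_n$.

**Algorithm 1** (Sequential splitting [4]). Take $x^0\in C$, so that $f_1(x^0,\cdot)$ is defined. For $k\ge0$, compute

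$$y^k=\operatorname*{argmin}_{y\in C}\Big\{\lambda_kf_1(x^k,y)+\tfrac12d(y,x^k)\Big\}, \tag{3.1}$$

$$x^{k+1}=\operatorname*{argmin}_{y\in C}\Big\{\lambda_kf_2(y^k,y)+\tfrac12d(y,y^k)\Big\}, \tag{3.2}$$

and set $z^{k+1}=\Lambda_{k+1}^{-1}\sum_{n=1}^{k+1}\lambda_nx^n$.

Both objectives are lower semicontinuous and strongly convex on $C$, so each has a unique minimizer.

**Lemma 3.1.** *Under Assumptions 2.1 and 3.1, there is a summable sequence $\varepsilon_k\ge0$ such that, for any $x^k\in C$, the point $x^{k+1}$ given by (3.1)–(3.2) satisfies*

$$d(y,x^{k+1})\le d(y,x^k)+2\lambda_kf(x^k,y)+\varepsilon_k,\quad\forall y\in C. \tag{3.3}$$

*Proof.* Since $d(\cdot,x)-\psi$ is affine, Lemma 2.2 applies to twice each objective:

$$d(y,y^k)\le d(y,x^k)-d(y^k,x^k)+2\lambda_k\big(f_1(x^k,y)-f_1(x^k,y^k)\big),$$

$$d(y,x^{k+1})\le d(y,y^k)-d(x^{k+1},y^k)+2\lambda_k\big(f_2(y^k,y)-f_2(y^k,x^{k+1})\big).$$

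Put $a=\|y^k-x^k\|$ and $b=\|x^{k+1}-y^k\|$, and let $Q$ be a common Hölder constant. By (B4) and $f_i(x,x)=0$,

$$|f_1(x^k,y^k)|\le Qa^{\tau_1},\qquad |f_2(y^k,y)-f_2(x^k,y)|\le Qa^{\tau_2},\qquad |f_2(y^k,x^{k+1})|\le Qb^{\tau_2}.$$

Adding the two inequalities and using (2.1), we obtain

$$d(y,x^{k+1})-d(y,x^k)-2\lambda_kf(x^k,y)\le2\lambda_kQ\,(a^{\tau_1}+a^{\tau_2}+b^{\tau_2})-\tfrac\beta2(a^2+b^2).$$

The right side is at most a sum of three terms $2\lambda_kQt^\sigma-\frac\beta4t^2$, with $t\ge0$ and $\sigma\in\{\tau_1,\tau_2\}$. Such a term is positive only if $t^{2-\sigma}<8\lambda_kQ/\beta$. It is therefore at most

$$2Q(8Q/\beta)^{\sigma/(2-\sigma)}\lambda_k^{2/(2-\sigma)}.$$

Since $\lambda_k<1$ and $\sigma\ge\tau$, we can take $\varepsilon_k$ to be a constant multiple of $\lambda_k^{2/(2-\tau)}$. ∎

We can now prove the corrected theorem.

**Theorem 3.1.** *Under Assumptions 2.1 and 3.1, the sequence $\{z^k\}$ of Algorithm 1 is bounded, and all its weak cluster points lie in $S$. It converges weakly to a point of $S$ if one of the following also holds:*

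(a) *$h_{p,q}$ is affine on $C$ for all $p,q\in S$;*

(b) *$f$ is paramonotone.*

*Proof.* STEP 1. *Boundedness.* For $p\in S$, pseudomonotonicity gives $f(x^k,p)\le0$. By (3.3) and Lemma 2.1,

$$\{d(p,x^k)\}\ \text{converges},\qquad\sum_k\lambda_k|f(x^k,p)|<\infty. \tag{3.4}$$

By (2.1), $\{x^k\}$ is bounded, and hence so is $\{z^k\}$.

STEP 2. *Cluster points.* Sum (3.3) from $1$ to $k$ and use the concavity of $f(\cdot,y)$:

$$0\le d(y,x^1)+2\Lambda_kf(z^k,y)+\sum_{n\ge1}\varepsilon_n,\quad\forall y\in C.$$

As $\Lambda_k\to\infty$, we get $\liminf_kf(z^k,y)\ge0$. Every weak cluster point of $\{z^k\}$ lies in the closed convex set $C$, and so lies in $S$ by weak upper semicontinuity.

STEP 3. *Convergence under* (a). Let $p,q\in S$. By (2.2) and (3.4), $\{h_{p,q}(x^k)\}$ converges. Hence so do its averages

$$\Lambda_k^{-1}\sum_{n=1}^k\lambda_nh_{p,q}(x^n)=h_{p,q}(z^k).$$

Lemma 2.3 now applies to $\{z^k\}$.

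STEP 4. *Convergence under* (b). Fix $p\in S$ and let $K=\{n\ge1:|f(x^n,p)|\le\Lambda_n^{-1/2}\}$. By (3.4),

$$\sum_{n\le k,\ n\notin K}\lambda_n\le\Lambda_k^{1/2}\sum_{n\ge1}\lambda_n|f(x^n,p)|=o(\Lambda_k). \tag{3.5}$$

In particular, $K$ is infinite. A weak cluster point $x$ of $\{x^n\}_{n\in K}$ satisfies $f(x,p)\ge0$ by weak upper semicontinuity, and $f(p,x)\ge0$ because $p\in S$. By pseudomonotonicity both values are zero, so $x\in S$. By (3.4) and Lemma 2.3, $\{x^n\}_{n\in K}$ converges weakly to a point of $S$. By (3.5) and the boundedness of $\{x^n\}$, the averages $z^k$ have the same weak limit. ∎

**Remark 3.1.** Condition (a) holds if $S$ is a singleton. It also holds if $\psi$ is quadratic, which covers the Euclidean setting of [1] and the Mahalanobis distance in [4]. Finally, it holds if $\beta\ge L$: then (2.1) forces $d(x,y)=\frac\beta2\|x-y\|^2$ on $C\times C$, and (2.2) is affine in $x$. Condition (b) holds for convex minimization, where $f(x,y)=\varphi(y)-\varphi(x)$.

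Conditions (a) and (b) can be dropped if the algorithm is changed slightly.

**Algorithm 2** (Sequential splitting with restarts). Divide $\{1,2,\dots\}$ into consecutive blocks $I_1,I_2,\dots$, ending $I_j$ as soon as its weight $W_j=\sum_{n\in I_j}\lambda_n$ reaches $j$. Thus $j\le W_j<j+1$. Run Algorithm 1, but when $k$ is the last index of $I_j$, replace $x^{k+1}$ by

$$c^j=\operatorname*{argmin}_{y\in C}G_j(y),\qquad G_j(y)=W_j^{-1}\sum_{n\in I_j}\lambda_nd(y,x^n).$$

The averages $z^k$ are defined as before.

Since $G_j-\psi$ is continuous and affine, a restart costs one strongly convex subproblem, which does not involve $f$.

**Theorem 3.2.** *Under Assumptions 2.1 and 3.1, the sequence $\{z^k\}$ of Algorithm 2 converges weakly to a point of $S$.*

*Proof.* Put $c^0=x^1$, so that block $I_j$ starts at $c^{j-1}$. Let

$$E_j=\sum_{n\in I_j}\varepsilon_n,\qquad m^j=W_j^{-1}\sum_{n\in I_j}\lambda_nx^n.$$

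For $p\in S$ and $n\in I_j$, (3.3) gives $d(p,x^n)\le d(p,c^{j-1})+E_j$. Hence, by Lemma 2.2,

$$d(p,c^j)+G_j(c^j)\le G_j(p)\le d(p,c^{j-1})+E_j .$$

By Lemma 2.1, $\{d(p,c^j)\}$ converges and $G_j(c^j)\to0$. Thus $\{c^j\}$ and $\{x^n\}$ are bounded. Also, (2.1) and the convexity of $\|\cdot\|^2$ give

$$\tfrac\beta2\|c^j-m^j\|^2\le G_j(c^j)\to0 .$$

Now sum (3.3) over $I_j$, using the last point before it is replaced. By concavity,

$$0\le d(y,c^{j-1})+2W_jf(m^j,y)+E_j,\quad\forall y\in C.$$

The first term is bounded in $j$ by (2.1), and $W_j\to\infty$. As in Step 2 above, all weak cluster points of $\{m^j\}$, and hence of $\{c^j\}$, lie in $S$. By Lemma 2.3, $\{c^j\}$ converges weakly to some $c\in S$, and then so does $\{m^j\}$.

For $k\in I_j$, the point $z^k$ is a weighted average of $m^1,\dots,m^{j-1}$, with weights $W_1,\dots,W_{j-1}$, and of iterates from $I_j$. These iterates are bounded and have total weight less than $j+1$, whereas $W_1+\dots+W_{j-1}\ge j(j-1)/2$. Therefore $z^k$ converges weakly to $c$. ∎

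## 4. A Counterexample

The example has two rotating coordinates whose phase difference grows like $\log k$. A third coordinate, parallel to $S$, records the cosine of this difference. It oscillates too slowly to be averaged out.

**Theorem 4.1.** *Let $0<\eta<1$ and $\lambda_k=(k+2)^{-2/3}$. There are a function $\psi\in C^\infty(\mathbb R^5)$, a closed ball $C$, a skew-symmetric matrix $A$ and a point $x^0\in C$ with the following properties. Assumptions 2.1 and 3.1 hold with*

$$\beta=1-\eta,\qquad L=1+\eta,\qquad f_1(x,y)=\langle Ax,y\rangle,\qquad f_2=0,$$

*and the sequence $\{z^k\}$ of Algorithm 1 does not converge.*

*Proof.* Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$, and write $x=(u,v,s)$.

STEP 1. *The Bregman function.* Let

$$\psi_0(x)=\tfrac12|u|^2+\tfrac12|v|^2+\tfrac14|v|^4+\tfrac12\big(s-\operatorname{Re}(u\bar v)\big)^2=\tfrac12\|x\|^2+R(x).$$

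The polynomial $R$ has only terms of degree $3$ and $4$. Fix a smooth compactly supported function $\chi$ equal to $1$ on $\{\|x\|\le2\}$. As $\rho\to0$, the Hessian of $\chi(x/\rho)R(x)$ is $O(\rho)$, uniformly in $x$. Choose $\rho\in(0,1]$ so that its norm is at most $\eta$, and set

$$\psi(x)=\tfrac12\|x\|^2+\chi(x/\rho)R(x),\qquad C=\{x:\|x\|\le\rho\}.$$

Then $(1-\eta)I\preceq\nabla^2\psi\preceq(1+\eta)I$ on $\mathbb R^5$. So $\nabla\psi$ is $L$-Lipschitz and (2.1) holds on the whole space, which gives every part of Assumption 2.1. Since $\psi=\psi_0$ near $C$,

$$\nabla\psi(u,v,s)=\big(u,(1+|v|^2)v,0\big)\quad\text{if }(u,v,s)\in C\text{ and }s=\operatorname{Re}(u\bar v). \tag{4.1}$$

STEP 2. *The orbit.* Put $r=\rho/25$ and $v_0=r$. Since $v\mapsto(1+|v|^2)v$ is a bijection of $\mathbb C$, we can define $v_{k+1}$ by

$$(1+|v_{k+1}|^2)v_{k+1}=(1+|v_k|^2+i\lambda_k)v_k. \tag{4.2}$$

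Let $t_k=|v_k|^2$ and $g(t)=t(1+t)^2$. Taking squared moduli in (4.2) gives

$$g(t_{k+1})-g(t_k)=\lambda_k^2t_k.$$

As $g'\ge1$ on $[0,\infty)$, we have $t_k<t_{k+1}\le(1+\lambda_k^2)t_k$. Since $\sum_{k\ge0}\lambda_k^2\le3$, the sequence $t_k$ increases to a limit $t_\infty\le e^3r^2<21r^2<1$. On $[0,1]$ we also have $g'\le8$, so

$$\tfrac18r^2\lambda_k^2\le t_{k+1}-t_k\le21r^2\lambda_k^2.$$

The tail $\sum_{n\ge k}\lambda_n^2$ lies between $3(k+2)^{-1/3}$ and $4(k+2)^{-1/3}$. Hence

$$\tfrac38r^2(k+2)^{-1/3}\le t_\infty-t_k\le84r^2(k+2)^{-1/3}. \tag{4.3}$$

Now put $\omega=1/(1+t_\infty)$ and define

$$u_0=r,\qquad u_{k+1}=(1+i\omega\lambda_k)u_k,\qquad s_k=\operatorname{Re}(u_k\bar v_k),\qquad x^k=(u_k,v_k,s_k).$$

The sequence $|u_k|^2$ also increases to a limit below $21r^2$. Thus $\|x^k\|^2\le63r^2<\rho^2$, so $x^k\in C$. Moreover, $|u_k||v_k|$ converges to some $\mu>0$.

STEP 3. *The equilibrium problem.* Define the skew-symmetric real-linear map

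$$A(u,v,s)=-\tfrac12(i\omega u,\,iv,\,0).$$

The bifunction $f(x,y)=f_1(x,y)=\langle Ax,y\rangle$ is bilinear, is Lipschitz in each argument on $C$, and satisfies $f(x,y)+f(y,x)=0$. Its solution set is $S=\{(0,0,s):|s|\le\rho\}$. Since $\sum\lambda_k=\infty$ and $\sum\lambda_k^2<\infty$, Assumption 3.1 holds with $\tau_1=\tau_2=1$.

By (4.1), (4.2) and the definition of $u_{k+1}$,

$$\nabla\psi(x^{k+1})=\nabla\psi(x^k)-2\lambda_kAx^k .$$

So the gradient of the convex objective in (3.1) vanishes at $x^{k+1}\in C$, which means that $y^k=x^{k+1}$. As $f_2=0$, step (3.2) returns the same point. Hence $\{x^k\}$ is the sequence that Algorithm 1 generates from $x^0$.

STEP 4. *Divergence of the averages.* At step $k$, the argument of $v_k$ gains on that of $u_k$ by

$$\delta_k=\arctan\frac{\lambda_k}{1+t_k}-\arctan\frac{\lambda_k}{1+t_\infty}=\int_{t_k}^{t_\infty}\frac{\lambda_k\,dt}{(1+t)^2+\lambda_k^2}.$$

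Thus $s_k=|u_k||v_k|\gamma_k$, where $\gamma_k=\cos(\delta_0+\dots+\delta_{k-1})$. The denominator in the integral lies in $[1,5]$, so (4.3) gives

$$\frac{3r^2}{40(k+2)}\le\delta_k\le\frac{84r^2}{k+2}.$$

Therefore $\delta_k\to0$ and $\sum\delta_k=\infty$. It follows that $\limsup\gamma_k=1$ and $\liminf\gamma_k=-1$.

Since $\Lambda_k\le3(k+2)^{1/3}$ and $r\le1/25$, we also have $\Lambda_k\delta_k\le252r^2\lambda_k\le\lambda_k/2$. Let $\bar\gamma_k=\Lambda_k^{-1}\sum_{n=1}^k\lambda_n\gamma_n$. Summation by parts gives

$$|\gamma_k-\bar\gamma_k|=\frac1{\Lambda_k}\Big|\sum_{n=1}^{k-1}\Lambda_n(\gamma_{n+1}-\gamma_n)\Big|\le\frac1{\Lambda_k}\sum_{n=1}^{k-1}\Lambda_n\delta_n\le\frac12 .$$

So $\limsup\bar\gamma_k\ge\frac12$ and $\liminf\bar\gamma_k\le-\frac12$.

Finally, $s_k-\mu\gamma_k\to0$, so the last coordinate of $z^k$ equals $\mu\bar\gamma_k+o(1)$. It does not converge. In $\mathbb R^5$ weak and strong convergence coincide, so $\{z^k\}$ does not converge weakly either. ∎

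**Remark 4.1.** Since $f_2=0$, the example also disproves [4, Corollary 3.1]. Together with Remark 3.1, it shows exactly when a bound $L\le\kappa\beta$, with $\kappa\ge1$, repairs the Claim: it does so for $\kappa=1$ and for no $\kappa>1$.
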